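# PRESERVATION OF THE ENTIRE PARETO SET IN THE EMBEDDING TECHNIQUE FOR CONTINUOUS TIME MEAN VARIANCE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding technique replaces a mean-variance (MV) control problem by a family of quadratic target problems. Tse, Forsyth and Li proved that one solution of each target problem determines the scalarization optimal points. These can be a very small part of the Pareto set, whose determination they left open. We recover the entire Pareto set of the closed achievable set for diffusions controlled by non-randomized Lipschitz Markov feedback. We assume a compact convex control set, coefficients that are $C^2$ in the state and locally Lipschitz in the control, and tightness and integrability conditions. Neither ellipticity nor convexity of the dynamics is needed. If some control produces noise at the initial state, it suffices to join the embedded points by explicit parabolic arcs, take the closure, and delete the dominated points. Without any condition on the noise, the same construction works when the target problems are started wherever noise can first be switched on. For the trade execution model of Tse, Forsyth and Li, we also prove that the frontier has no gaps and that no positive embedding parameter gives a spurious point.

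**Key words.** mean variance, embedding, Pareto optimal, feedback control, degenerate diffusion, optimal trade execution

**AMS subject classifications.** 90C29, 91G80, 93E20

## 1. Introduction

This paper asks whether the embedding technique [9, 17] can produce every Pareto optimal point of a continuous time MV problem. Consider a trader selling a large position, who wants the largest expected revenue $\mathcal E=E[B(T)]$ subject to a limit on the variance $\mathcal V=Var[B(T)]$. The answer lies on the Pareto frontier, but it need not minimize $\mu\mathcal V-\mathcal E$ for any weight $\mu>0$. Points that do are called scalarization optimal points (SOPs).

The embedding technique minimizes $E[(B(T)-\gamma/2)^2]$ for each $\gamma$, by means of a Hamilton Jacobi Bellman (HJB) equation. Let $\mathcal Y$ be the set of achievable pairs $(\mathcal V,\mathcal E)$, and let $\mathcal Y_Q^\dagger$ contain one optimal pair for each $\gamma$. Write $\mathcal S(\cdot)$ for the SOPs of a set. Tse, Forsyth and Li [15, Theorem 5.4] proved that

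$$\mathcal S(\mathcal Y_Q^\dagger)=\mathcal S(\mathcal Y)\tag{1.1}$$

when $\mathcal E$ is bounded above. They left aside the harder problem of finding the whole Pareto set. Dang, Forsyth and Li [5] subsequently analyzed SOPs under discrete sampling of $\gamma$. The methods of [1, 16] also concern a scalarized objective.

The natural route to the other Pareto points is convexity of the set of moment pairs $(E[B(T)],E[B(T)^2])$. Mannor and Tsitsiklis [10] used this idea for finite Markov decision processes with randomized policies. They also showed that non-randomized Markov policies can do strictly worse. For diffusions, Pfeiffer [12, Lemma 2.1] showed that the closed set of terminal laws is convex if the control may depend on the whole Brownian path.

The strategies in [15], however, are functions of time and the current state. Such a strategy can neither toss a coin nor remember one. Markovian projection [4] does not remove the difficulty, since in general it gives a randomized control and a weak solution. Results on nearly optimal feedback for an expected cost, such as [8, Chapter 5] or, in discrete time, [3], concern only the convex hull of the moment set.

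The contributions of this paper are as follows. The first three hold under Assumption 2.1.

- We determine the closure of the set of terminal laws of Lipschitz feedback strategies, with no condition on the noise (Theorem 4.8). Once noise has been switched on, feedback can approximate any randomized, history dependent continuation, even if all noise later disappears.
- If some control produces noise at the initial state, the entire Pareto set is obtained from $\mathcal Y_Q^\dagger$ by parabolic interpolation (Theorem 5.3).
- Otherwise this can fail, and we show how to obtain the entire Pareto set from the same HJB equations, evaluated at other initial points (Theorem 5.3).
- For the trade execution model of [15], we prove the absence of gaps and spurious points, which was observed there numerically for one set of parameters (Theorem 7.2).

Geometrically, (1.1) keeps the points supported by a straight line, whereas we keep the undominated points supported by a parabola. Section 6 gives a problem whose Pareto set is a curve but which has only two SOPs.

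## 2. Controlled Diffusion Model

The state $X\in\mathbf R^d$ and the terminal payoff satisfy

$$dX=b(X,u)\,dt+\sigma(X,u)\,dW,\qquad X(0)=x_0,\qquad B(T)=g(X(T)),\tag{2.1}$$

where $W$ is a multidimensional Brownian motion and $u$ takes values in $U$. Time dependence is included by making time a coordinate of $X$.

**Definition 2.1.** A *general strategy* is a progressively measurable $U$-valued process on any filtered probability space carrying $W$. It may be randomized and history dependent. A *feedback strategy* is $u(t)=\alpha(t,X(t))$, where $\alpha:[0,T]\times\mathbf R^d\to U$ is Borel, and Lipschitz in $x$ uniformly in $t$.

**Assumption 2.1.**

(a) $U$ is a compact convex subset of a Euclidean space, and $g$ is continuous. The coefficients $b,\sigma$ are locally Lipschitz in $(x,u)$, and their $x$-derivatives up to order two are continuous in $(x,u)$.

(b) Under every general strategy, (2.1) has a solution on $[0,T]$. Over all these strategies, the variables $\sup_t|X(t)|$ are tight and the variables $B(T)^2$ are uniformly integrable.

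Part (b) holds if $b,\sigma$ have linear growth and $g$ has polynomial growth.

**Definition 2.2 (Onset of Noise).** For a feedback $\alpha$, let $\xi$ solve $\xi'=b(\xi,\alpha(t,\xi))$, $\xi(0)=x_0$, and put

$$t_\alpha=\sup\{t\in[0,T]:\ \sigma(\xi(s),\alpha(s,\xi(s)))=0\text{ for a.e. }s\le t\}.$$

The *onset set* $\mathcal O$ consists of the pairs $(t_\alpha,\xi(t_\alpha))$, as $\alpha$ ranges over all feedbacks.

By uniqueness, $X=\xi$ on $[0,t_\alpha]$. The set $\mathcal O$ is defined by ordinary differential equations alone. It contains $(0,x_0)$ whenever

$$\sigma(x_0,u)\ne0\quad\text{for some }u\in U.\tag{2.2}$$

## 3. Mean Variance Pareto Optimal Set

**Definition 3.1.** Let $\mathcal Y$ be the set of pairs $(\mathcal V,\mathcal E)$ achieved by feedback strategies. For $(t,x)\in\mathcal O$, let $\mathcal Y^{t,x}$ be the closure of the set of pairs achieved by general strategies started from $X(t)=x$.

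In the next three definitions, $\mathcal X$ is a nonempty subset of $[0,\infty)\times\mathbf R$.

**Definition 3.2.** The *Pareto set* $\mathcal P(\mathcal X)$ consists of those $(\mathcal V,\mathcal E)\in\bar{\mathcal X}$ for which no other $(\mathcal V',\mathcal E')\in\bar{\mathcal X}$ has $\mathcal V'\le\mathcal V$ and $\mathcal E'\ge\mathcal E$. The set $\mathcal S(\mathcal X)$ consists of the points that minimize $\mu\mathcal V-\mathcal E$ over $\bar{\mathcal X}$ for some $\mu>0$.

**Remark 3.1.** In [15], domination is tested only against points of $\mathcal Y$. We also test against limit points, so that $\mathcal P(\mathcal Y)$ depends only on $\bar{\mathcal Y}$. The two definitions agree when $\mathcal Y$ is closed.

**Definition 3.3.** Let $\mathcal X_{Q(\gamma)}$ be the set of minimizers of $\mathcal V+\mathcal E^2-\gamma\mathcal E$ over $\bar{\mathcal X}$, and let $\mathcal X_Q=\bigcup_\gamma\mathcal X_{Q(\gamma)}$. A *computed embedded set* $\mathcal X_Q^\dagger$ consists of one arbitrary point of $\mathcal X_{Q(\gamma)}$ for each $\gamma$ in a dense subset of $\mathbf R$.

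The objective is coercive, so minimizers exist. For an achievable pair it equals $E[(B(T)-\gamma/2)^2]-\gamma^2/4$.

**Definition 3.4.** The *arc* joining $(\mathcal V_0,\mathcal E_0)$ and $(\mathcal V_1,\mathcal E_1)$ consists of the points

$$\big((1-s)\mathcal V_0+s\mathcal V_1+s(1-s)(\mathcal E_1-\mathcal E_0)^2,\ \ (1-s)\mathcal E_0+s\mathcal E_1\big),\qquad 0\le s\le1.$$

We write $\operatorname{arc}(\mathcal X)$ for the union of the arcs with both ends, possibly equal, in $\mathcal X$.

Arcs are line segments in the *moment coordinates* $(\mathcal E,\mathcal V+\mathcal E^2)$. General strategies can be mixed by tossing a coin, so each $\mathcal Y^{t,x}$ is convex in these coordinates.

## 4. Terminal Laws of Feedback Strategies

Until Theorem 4.8, we assume that Assumption 2.1(a) holds and that $b,\sigma$ vanish for large $|x|$. Fix $G\in C_c^\infty(\mathbf R^d;\mathbf R^n)$. Our aim is to match the vector $E[G(X(T))]$ of a general strategy by feedback.

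Constants $C$ depend only on $b,\sigma,U,G,T$. Measures $\nu$ on $\mathbf R^d$ have mass $|\nu|\le1$. We write $\nu_s^\alpha$ for the result of evolving $\nu$ from the current time $t$ to time $s$ under the feedback $\alpha$.

We use two standard estimates. First, for every strategy,

$$P\Big(\sup_{t\le s\le t+h}|X(s)-X(t)|\ge r\Big)\le Ch^2/r^4.\tag{4.1}$$

Second, let $y$ be a real Itô process with drift $D$, and suppose that $E\int|D|\,ds+E\langle y\rangle_T^{1/2}\le C$. Then

$$E\int 1_{\{|y|\le w\}}\,d\langle y\rangle\le Cw.\tag{4.2}$$

This is Itô's formula for a convex $C^2$ function $\psi$ with $\psi''\ge1_{[-w,w]}$ and $|\psi'|\le2w$.

### 4.1. Linear Criteria

For $p\in\mathbf R^n$, let $V_p(t,x)$ be the infimum of $E[p\cdot G(X(T))]$ over general strategies started at $(t,x)$.

**Lemma 4.1.** *Let $|p|\le1$.*

*(a) $V_p$ is bounded by $C$ and is $C$-Lipschitz in $x$. Under every general strategy, $V_p(s,X(s))$ is a submartingale and $V_p(s,X(s))-Cs$ is a supermartingale.*

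*(b) For all $t$ and $\nu$, $\ \inf_\alpha\int p\cdot G\,d\nu_T^\alpha=\int V_p(t,\cdot)\,d\nu$.*

The proof of (b) perturbs the observed state and then freezes the perturbation, an idea of Krylov [8, Chapter 5]. We use a mean reverting perturbation to handle the dependence of $\sigma$ on $x$.

*Proof.* For $\theta\in(0,1]$, add $\theta\,dW'$ to (2.1), where $W'$ is an independent $d$-dimensional Brownian motion. Let $V$ be the resulting value function. The problem is now uniformly parabolic, with compact control set, $C_b^2$ coefficients and $C_b^3$ terminal data. Hence $V\in C_b^{1,2}$ solves its HJB equation [7, §§IV.3–IV.4, in particular Theorem IV.4.2]. That is, $\min_uH=0$, where

$$H(s,y,u)=\partial_sV+b(y,u)\cdot\nabla V+\tfrac12\operatorname{tr}\big[(\sigma\sigma^\top(y,u)+\theta^2I)D^2V\big].$$

For a fixed control process, the usual flow estimates give

$$E|X^{x+y}-X^x|^4+E|X^{x+y}+X^{x-y}-2X^x|^2\le C|y|^4.$$

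The added noise changes $X$ by at most $C\theta$ in $L^2$. Also, $E[p\cdot G(X(s))]$ is $C$-Lipschitz in $s$, and the dynamics are autonomous. Taking infima over controls, we obtain

$$|V-V_p|\le C\theta,\qquad|\partial_sV|+|\nabla V|\le C,\qquad D^2V\le C_0I,\tag{4.3}$$

with constants independent of $\theta$. Thus, along the unperturbed process, the drift $H-\frac12\theta^2\Delta V$ of $V(s,X(s))$ lies in $[-C\theta^2,C]$. Letting $\theta\to0$ proves (a), and with it the inequality $\ge$ in (b).

For the reverse inequality, assume $|\nu|=1$. Let

$$d\zeta=-\theta^{-1}\zeta\,ds+\theta\,dW',\qquad\zeta(t)=0,$$

so that $E|\zeta(s)|\le C\theta^{3/2}$. Given a feedback $\hat\alpha$, drive (2.1) by $u=\hat\alpha(s,Y)$, where $Y=X+\zeta$.

The matrix $M=C_0I-D^2V(s,Y)$ is positive semidefinite. Write $\sigma_Y=\sigma(Y,u)$ and $\sigma_X=\sigma(X,u)=\sigma_Y+\Gamma$, so that $|\Gamma|\le C|\zeta|$. From $H\ge0$ and (4.3),

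$$\operatorname{tr}(\sigma_Y^\top M\sigma_Y)+\theta^2\operatorname{tr}M\le C.$$

Dropping the term $-\operatorname{tr}(\Gamma^\top M\Gamma)\le0$ and using the Cauchy–Schwarz inequality,

$$\operatorname{tr}\big[(\sigma_X\sigma_X^\top-\sigma_Y\sigma_Y^\top)D^2V\big]\le C|\zeta|+2|\Gamma|(\operatorname{tr}M)^{1/2}(\operatorname{tr}\sigma_Y^\top M\sigma_Y)^{1/2}\le C|\zeta|/\theta.$$

The drift of $Y$ also differs from $b(Y,u)$ by at most $C|\zeta|/\theta$. Itô's formula for $V(s,Y)$ therefore yields

$$E[p\cdot G(X(T))]\le\int V_p(t,\cdot)\,d\nu+E\int_t^TH(s,Y,\hat\alpha(s,Y))\,ds+C\sqrt\theta.\tag{4.4}$$

For fixed $\theta$, the function $H$ is bounded and continuous. Choose a cube which contains $Y(s)$ with probability close to one, uniformly in $s$ and $\hat\alpha$. Divide the product of $[t,T]$ and this cube into finitely many boxes, on each of which a single control value makes $H$ uniformly small.

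Let $\hat\alpha$ take these values, except within distance $w$ of the spatial hyperplanes bounding the boxes. There we interpolate, using the convexity of $U$. Since $d\langle Y_i\rangle\ge\theta^2ds$, (4.2) shows that the expected time spent in these layers tends to zero with $w$. Hence the middle term of (4.4) can be made at most $\sqrt\theta$.

Finally, $\zeta$ is independent of $(X(t),W)$. Conditionally on $\zeta=\omega$, the process $X$ is generated by the feedback $\hat\alpha(s,x+\omega(s))$. Some path $\omega$ does at least as well as the average. Now let $\theta\to0$. ∎

### 4.2. Advancing a Law

The function $p\mapsto V_p$ is concave and positively homogeneous. Hence

$$R(t,\nu)=\Big\{z\in\mathbf R^n:\ p\cdot z\ge\int V_p(t,\cdot)\,d\nu\ \text{ for all }p\Big\}$$

is nonempty, compact and convex. It is additive in $\nu$, and

$$\operatorname{dist}(z,R(t,\nu))=\max_{|p|\le1}\Big(\int V_p(t,\cdot)\,d\nu-p\cdot z\Big).\tag{4.5}$$

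We have $R(T,\nu)=\{\int G\,d\nu\}$. By Lemma 4.1(b), $R(t,\nu)$ is the convex hull of the compact set

$$F(t,\nu)=\text{closure of }\Big\{\int G\,d\nu_T^\alpha:\ \alpha\text{ a feedback}\Big\}.$$

Given a target $z\in R(t,\nu)$, define the *loss* of $\alpha$ on $[t,t+h]$ to be $\operatorname{dist}(z,R(t+h,\nu_{t+h}^\alpha))$. By Lemma 4.1(a) and (4.5),

$$\text{loss}\le Ch|\nu|\qquad\text{and}\qquad\text{loss}\le\Big|z-\int G\,d\nu_T^\alpha\Big|.\tag{4.6}$$

Over consecutive intervals, we replace the target each time by its nearest point in the current set $R$. The total loss is then at most the sum of the losses.

We say that $\nu$ can be *advanced by $h$ with loss $\delta$* if, for every $t\le T-h$ and every $z\in R(t,\nu)$, some feedback has loss at most $\delta$.

**Lemma 4.2.** *Let $\nu=\nu_*+\sum_j\nu_j$ be a finite sum, where the $\nu_j$ are carried by closed sets $K_j$ at mutual distances at least $3r$. Let $z=z_*+\sum_jz_j$, with $z_*\in R(t,\nu_*)$ and $z_j\in R(t,\nu_j)$. If $\alpha_j$ has loss $\delta_j$ for $(\nu_j,z_j)$ on $[t,t+h]$, then some feedback has loss at most*

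$$\sum_j\delta_j+Ch|\nu_*|+Ch^2/r^4$$

*for $(\nu,z)$.*

*Proof.* Fix $u_*\in U$. Take Lipschitz cutoffs $\chi_j$ with values in $[0,1]$, equal to one within distance $r$ of $K_j$ and to zero from distance $3r/2$ onward. Use the feedback $u_*+\sum_j\chi_j(\alpha_j-u_*)$.

A path starting in $K_j$ agrees with the path generated by $\alpha_j$ until it has moved a distance $r$. The result follows from (4.1), (4.5) and the boundedness of $V_p$, with (4.6) applied to $\nu_*$. ∎

Let $c_\ell(\nu)$ be the supremum of the masses of coordinate cubes of side $\ell$. In the next lemma, position in the state space replaces randomization, as it does for nonatomic decision processes [6].

**Lemma 4.3.** *For $\ell,\varepsilon\in(0,1/2)$, every $\nu$ can be advanced by $h$ with loss*

$$Ch\big(c_\ell(\nu)+\varepsilon+h(\varepsilon\ell)^{-4}\big).$$

*Proof.* Tile $\mathbf R^d$ by cubes of side $\ell$, and remove from each a boundary layer of width $\varepsilon\ell$. Averaging over translations gives a tiling for which the removed mass is at most $2d\varepsilon$. Finitely many of the remaining closed cubes $K_j$ then carry all but $C\varepsilon$ of the mass. Put $\nu_j=\nu|_{K_j}$.

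The Shapley–Folkman lemma [14] states that a point of $\sum_j\operatorname{conv}F_j$, with $F_j\subset\mathbf R^n$, can be written as $\sum_jz_j$, where $z_j\in\operatorname{conv}F_j$ for all $j$ and $z_j\in F_j$ for all but at most $n$ indices. Apply it with $F_j=F(t,\nu_j)$.

By (4.6), each nonexceptional piece admits arbitrarily small loss. Put the exceptional pieces and the unused mass into $\nu_*$, so that $|\nu_*|\le nc_\ell(\nu)+C\varepsilon$. Then apply Lemma 4.2. ∎

The remaining obstacle is concentration of mass. Where noise is available, it can be used to prevent concentration. Put $\bar\sigma(x)=\max_u|\sigma(x,u)|$.

**Lemma 4.4.** *Let $r,\varepsilon\in(0,1/2)$. Suppose that the closed ball of radius $r$ about $x$ has $\nu$-mass at most $\varepsilon$ whenever $\bar\sigma(x)\le r$. Then, for $h\le h_0(r,\varepsilon)$, $\nu$ can be advanced by $h$ with loss $C\varepsilon h$.*

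*Proof.* Choose $u_1,\dots,u_m$ such that $\max_a|\sigma(x,u_a)|\ge\bar\sigma(x)-r/2$ for all $x$. Divide $[t,t+h]$ into steps of length $k$, starting at times $t_j$. In each step, use Lemma 4.3 for time $(1-\varepsilon)k$, and then use each constant control $u_a$ for time $\varepsilon k/m$. The total loss is at most

$$Ch\big(\varepsilon+k(\varepsilon\ell)^{-4}\big)+Ck\sum_jc_\ell(\nu_{t_j}^\alpha).\tag{4.7}$$

Take $\ell\sqrt d\le r/2$. A cube containing a point with $\bar\sigma\le r$ has mass at most $\varepsilon+Ch^2/r^4$ at every $t_j$, by (4.1). This is at most $2\varepsilon$ for small $h$. Every other cube has mass at most $\sqrt{\pi_j}$, where

$$\pi_j=P\big(|X(t_j)-X'(t_j)|_\infty\le\ell,\ \bar\sigma(X(t_j))>r\big)$$

and $X,X'$ are independent copies of the process started from $\nu/|\nu|$.

Applying (4.2) to the coordinates of $X-X'$ gives

$$E\int_t^{t+h}1_{\{|X-X'|_\infty\le2\ell\}}\,|\sigma(X,\alpha(s,X))|^2\,ds\le C\ell.$$

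Suppose the event defining $\pi_j$ occurs, and neither copy moves by $\ell/2$ during step $j$. For small $\ell$, some $u_a$ then has $|\sigma(X,u_a)|\ge r/4$ throughout the step. Therefore

$$\frac{r^2\varepsilon}{16m}\,k\sum_j\big(\pi_j-Ck^2/\ell^4\big)\le C\ell.$$

Choosing first $\ell$ and then $k$ small makes $k\sum_j\sqrt{\pi_j}\le(hk\sum_j\pi_j)^{1/2}\le\varepsilon h$ and $k(\varepsilon\ell)^{-4}\le\varepsilon$. Substitute into (4.7). ∎

### 4.3. Splitting a Law Where the Noise Vanishes

Mass may gather near a state at which no control produces noise, and may have to be divided afterwards. The time needed for this must not depend on how concentrated the mass is.

**Lemma 4.5.** *Let $\bar\sigma(x_*)=0$ and $\varepsilon\in(0,1/2)$. For $h\le h_0(x_*,\varepsilon)$, every nonatomic $\nu$ carried by $\{|x-x_*|\le h^2\}$ can be advanced by $h$ with loss $C\varepsilon h|\nu|$.*

*Proof.* Normalize so that $|\nu|=1$ and $x_*=0$. Let $s\in[0,h]$ denote the time elapsed since $t$. Constants $C'$ may depend on $x_*$ and $\varepsilon$, but not on $h,\nu,t,z$ or the parameters $e,c,w,\delta$ below.

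*Step 1: a finitely supported target.* Since $|\sigma(x,u)|\le C|x|$, Gronwall's inequality gives, for every strategy,

$$E\sup_{s\le h}|X|^2\le Ch^2,\qquad E\int_0^h|\sigma|^2ds\le Ch^3,\qquad E\Big|X(h)-\int_0^hb(0,u)\,ds\Big|\le Ch^{3/2}.\tag{4.8}$$

Choose an $\varepsilon$-net of distinct points $v_1,\dots,v_k$ in $\operatorname{conv}b(0,U)$, of the form

$$v_i=\sum_{a=1}^mq_{ia}\,b(0,u_a),\qquad q_{ia}>0,\quad\sum_aq_{ia}=1.$$

For small $h$, Lemma 4.1(a) and (4.8) imply

$$\int V_p(t,\cdot)\,d\nu\ge\min_iV_p(t+h,hv_i)-C\varepsilon h\qquad(|p|\le1).$$

Thus any $z\in R(t,\nu)$ is within $C\varepsilon h$ of the convex hull of the sets $R(t+h,\delta_{hv_i})$, where $\delta_x$ is a unit point mass. Consequently there is a probability vector $\lambda$ such that

$$\sum_i\lambda_iV_p(t+h,hv_i)\le p\cdot z+C\varepsilon h\qquad(|p|\le1).\tag{4.9}$$

We shall send a fraction close to $\lambda_i$ of the mass along the velocity $v_i$.

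*Step 2: repelling interfaces.* There are $\kappa>0$ and a nonempty open set of unit vectors $e$ for which, after relabelling, $\beta_i=e\cdot v_i$ satisfies $\beta_{i+1}-\beta_i\ge\kappa$. Choose such an $e$ for which $e\cdot X(0)$ has no atoms. Almost every $e$ qualifies, by Fubini's theorem applied to the difference of two independent samples from $\nu$.

For $c\in\mathbf R^k$, let $J(s,y)$ be the largest index maximizing $\beta_iy-\beta_i^2s/2+c_i$. This is a moving version of the weighted partitions of [2]. The index $J$ is nondecreasing in $y$. For $i<k$, we have $J(s,y)>i$ exactly when $y\ge m_i(s)$, where

$$m_i=\min_{l>i}\max_{j\le i}m_{jl},\qquad m_{jl}(s)=\frac{\beta_j+\beta_l}2\,s+\frac{c_j-c_l}{\beta_l-\beta_j}.$$

Except at finitely many times, $m_i'=(\beta_j+\beta_l)/2$, where $j<l$ are the values of $J$ on the two sides of $m_i$. Hence, at these nonexceptional times,

$$\operatorname{sgn}(y-m_i(s))\,\big(\beta_{J(s,y)}-m_i'(s)\big)\ge\kappa/2\qquad(y\ne m_i(s)).\tag{4.10}$$

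For $w\in(0,1)$, let $\omega_i(s,y)$ be the fraction of $[y-w,y+w]$ on which $J(s,\cdot)=i$. Put $q_a(s,x)=\sum_i\omega_i(s,e\cdot x)q_{ia}$, and consider

$$dX=\sum_aq_a\,b(X,u_a)\,ds+\sum_a\sqrt{q_a}\,\sigma(X,u_a)\,dW^a,\tag{4.11}$$

with independent Brownian motions $W^a$. Since $q_a\ge\min_{i,a}q_{ia}>0$, the coefficients are Lipschitz in $(x,c)$. The estimates (4.8) hold for (4.11), with the corresponding averaged coefficients. We return to feedback strategies in Step 6.

*Step 3: paths do not stay on an interface.* Fix $i<k$. Let $y=e\cdot X-m_i$, and let $D$ be its drift. We take $\operatorname{sgn}0=1$. By (4.10),

$$\operatorname{sgn}(y)D\ge\kappa/2-C|X|-C'1_{\{|y|\le w\}}.\tag{4.12}$$

Let $S(x)=\sum_a|\sigma(x,u_a)^\top e|^2$. Then $S(X)/C'\le d\langle y\rangle/ds\le S(X)$. Also $|\nabla S|\le C'\sqrt S$ and $|D^2S|\le C'$. So, while $|X|\le r_0\le1$, the process $S(X)$ has drift at least $-C'r_0$ and quadratic variation rate at most $C'r_0^2S$.

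Set $f=|y|+(12/\kappa)S(X)$. Fix $r_0$ sufficiently small, depending only on $x_*$ and $\varepsilon$. By Tanaka's formula, while $|X|\le r_0$, the process $f$ is the sum of a nondecreasing local time term and an Itô process with

$$\text{drift}\ge\kappa/4-C'1_{\{|y|\le w\}},\qquad d\langle f\rangle/ds\le3S\le\kappa f/4.$$

Since $d(1/f)=-f^{-2}df+f^{-3}d\langle f\rangle$, the finite variation part of $1/f$ increases at rate at most $C'f^{-2}1_{\{|y|\le w\}}$.

Let $\delta\ge2w$, and let $\tau$ be the first time at which $f\le\delta$, or $|X|\ge r_0$, or $s=h$. Before $\tau$, the inequality $|y|\le w$ forces $S\ge\kappa\delta/24$. By (4.2),

$$E\int_0^\tau1_{\{|y|\le w\}}\,ds\le C'w/\delta.$$

Optional stopping for $\delta/f$, on the event $f(0)>\delta$, now gives

$$P(f(\tau)\le\delta)\le\sup_{y_0\in\mathbf R}E\min\Big(1,\frac{\delta}{|e\cdot X(0)-y_0|}\Big)+\frac{C'w}{\delta^2}.$$

The supremum tends to zero with $\delta$, because $e\cdot X(0)$ has no atoms. By (4.8), the probability of reaching $|X|=r_0$ is at most $C'h^2$. Choosing first $\delta$ and then $w$ small, we obtain

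$$E\int_0^h1_{\{|y|\le w\}}\,ds\le C'h^3\quad\text{for all }i\text{ and all }c.\tag{4.13}$$

Fix this $w$.

*Step 4: each path essentially uses one velocity.* Tanaka's formula and convexity give

$$\int_0^h\operatorname{sgn}y(s)\,dy(s)\le|y(h)|-|y(0)|\le\operatorname{sgn}y(h)\,\big(y(h)-y(0)\big).$$

The martingale terms on the two sides have $L^1$ norm at most $Ch^{3/2}$, by (4.8). Subtracting, and using (4.12) and (4.13), we find

$$\kappa\,E\int_0^h1_{\{\operatorname{sgn}y(s)\ne\operatorname{sgn}y(h)\}}\,ds\le C'h^{3/2}.$$

The signs for the $k-1$ interfaces determine $J$, and $\omega_i=1_{\{J=i\}}$ outside their layers. Put $I=J(h,e\cdot X(h))$ and $\bar\omega_i=h^{-1}\int_0^h\omega_i(s,e\cdot X)\,ds$. It follows, using (4.8) again, that

$$\sum_iE\big|\bar\omega_i-1_{\{I=i\}}\big|\le C'h^{1/2},\qquad E|X(h)-hv_I|\le C'h^{3/2}.\tag{4.14}$$

*Step 5: the proportions.* Set $c=L\pi$, where $\pi$ is a probability vector. Then $\Lambda(\pi)=(E\bar\omega_i)_i$ is a continuous map of the simplex into itself.

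If $\pi_i=0$, then $J(s,y)=i$ requires $C(|y|+h)\ge L/k$. By (4.8), we can therefore fix $L$ so large that $\sum_{i:\pi_i=0}\Lambda_i(\pi)\le\varepsilon$ for every $\pi$.

Put $\rho(\pi)=\sum_i(\lambda_i-\Lambda_i)^+=\sum_i(\Lambda_i-\lambda_i)^+$. By Brouwer's theorem, the map

$$\pi\mapsto\frac{\pi+(\lambda-\Lambda(\pi))^+}{1+\rho(\pi)}$$

has a fixed point, at which $(\lambda-\Lambda)^+=\rho\pi$. If $\rho>0$, then $\Lambda_i>\lambda_i$ forces $\pi_i=0$. In either case $\rho\le\varepsilon$, so $\sum_i|\Lambda_i-\lambda_i|\le2\varepsilon$.

The numbers $V_p(t+h,hv_i)$ differ from one another by at most $Ch$. Hence (4.9) and (4.14) give

$$E\,V_p(t+h,X(h))\le p\cdot z+C\varepsilon h+C'h^{3/2}\qquad(|p|\le1).\tag{4.15}$$

*Step 6: return to feedback.* We use the classical chattering construction. Put $Q_a=q_1+\dots+q_a$ and $\chi_N(r)=\min(1,\max(0,Nr))$. With $\{\cdot\}$ denoting fractional part, define

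$$\alpha_N(s,x)=u_1+\sum_{a<m}(u_{a+1}-u_a)\,\chi_N\big(\{Ns\}-Q_a(s,x)\big).$$

This is a convex combination of the $u_a$ and is Lipschitz in $x$, so it is a feedback.

Along a continuous path, the fraction of each period of length $1/N$ during which $\alpha_N=u_a$ is $q_a+o(1)$. This holds uniformly over compact sets of paths. The laws of the controlled processes are tight, so every limit solves the martingale problem for (4.11), whose solution is unique.

The functions $V_p(t+h,\cdot)$, $|p|\le1$, are uniformly bounded and Lipschitz. Thus, for large $N$, (4.15) holds for $\alpha_N$ with an additional error $\varepsilon h$. Take $h_0$ so small that $C'h_0^{1/2}\le\varepsilon$, and use (4.5). ∎

### 4.4. The Closure of the Set of Terminal Laws

**Lemma 4.6.** *Let $\bar\nu$ be a probability measure and $\varepsilon\in(0,1/2)$. There are $h\in(0,\varepsilon]$ and a weak neighbourhood of $\bar\nu$ in which every nonatomic probability measure can be advanced by $h$ with loss $C\varepsilon h$.*

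*Proof.* Let $x_1,\dots,x_J$ be the points with $\bar\sigma(x_j)=0$ and $\bar\nu(\{x_j\})\ge\varepsilon$. Choose $L$ and $\rho$ so that these points are at least $5\rho$ apart and

$$\bar\nu\Big(\{|x|\ge L\}\cup\bigcup_j\{0<|x-x_j|\le4\rho\}\Big)<\varepsilon.$$

Put $K_0=\{|x|\le L:\ |x-x_j|\ge4\rho\text{ for all }j\}$.

There is $r>0$ such that $\nu|_{K_0}$ satisfies the hypothesis of Lemma 4.4 for all $\nu$ near $\bar\nu$. Otherwise, compactness and the portmanteau theorem would give $x\in K_0$ with $\bar\sigma(x)=0$ and $\bar\nu(\{x\})\ge\varepsilon$.

Choose $h\le\min(\varepsilon,\sqrt\rho,\varepsilon\rho^4)$ small enough for Lemma 4.4, and for Lemma 4.5 at every $x_j$. Put $K_j=\{|x-x_j|\le h^2\}$. The complement of $K_0\cup\dots\cup K_J$ lies in a closed set of $\bar\nu$-mass less than $\varepsilon$. It therefore has $\nu$-mass less than $\varepsilon$ for $\nu$ near $\bar\nu$.

Apply Lemma 4.4 on $K_0$ and Lemma 4.5 on the other $K_j$. These sets are at least $3\rho$ apart, so Lemma 4.2 completes the proof. ∎

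**Lemma 4.7.** *Under a feedback $\alpha$ started at $(0,x_0)$, the law of $X(s)$ is nonatomic for every $s>t_\alpha$.*

*Proof.* We use two facts from Malliavin calculus. First, for an equation with Lipschitz coefficients, $X(s)\in\mathbb D^{1,2}$, and $D_rX$ solves a linear equation with bounded adapted coefficients, starting at time $r$ from the diffusion coefficient [11, Theorem 2.2.1]. Thus

$$D_rX(s)=\Phi(s)\Phi(r)^{-1}\sigma(X(r),\alpha(r,X(r))),\qquad r\le s,$$

with an invertible fundamental matrix $\Phi$. Second, $DX(s)=0$ almost surely on any event $\{X(s)=a\}$ [11, Proposition 1.3.16].

On such an event, $\sigma$ therefore vanishes along the path for almost every $r\le s$. The stochastic integral then vanishes too, and the path equals $\xi$ on $[0,s]$. If the event has positive probability, it follows that $s\le t_\alpha$. ∎

**Theorem 4.8.** *Suppose Assumption 2.1 holds. The terminal laws of feedback strategies have the same weak closure as the terminal laws of general strategies started at points of $\mathcal O$. In particular,*

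$$\bar{\mathcal Y}=\overline{\bigcup_{(t,x)\in\mathcal O}\mathcal Y^{t,x}}.\tag{4.16}$$

*If (2.2) holds, then $\bar{\mathcal Y}=\mathcal Y^{0,x_0}$.*

*Proof.* Every feedback passes through its onset point with probability one. This gives one inclusion.

Conversely, let $(t,x)$ be the onset point of a feedback $\alpha$. We may assume $t<T$. Fix $G$ and a general strategy started at $(t,x)$.

Multiply $b,\sigma$ by a smooth cutoff equal to one on a large ball whose interior contains $\xi([0,t])$. This leaves the onset point unchanged. By Assumption 2.1(b), it changes $E[G(X(T))]$ by an arbitrarily small amount, uniformly over general and feedback strategies. We may thus use the preceding lemmas.

The given strategy has $z=E[G(X(T))]\in R(t,\delta_x)$. Fix a small $\varepsilon>0$. All laws reachable from $x_0$ lie in one weakly compact set. Cover it by finitely many neighbourhoods from Lemma 4.6.

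Follow $\alpha$ until time $t+\varepsilon$, with loss at most $C\varepsilon$. By Lemma 4.7, the law is nonatomic from then on, under every feedback continuation. We can therefore apply Lemma 4.6 repeatedly. Only finitely many step lengths occur, so after finitely many steps the remaining time is at most $\varepsilon$. Finish with a constant control.

The concatenation is a feedback strategy, and its total loss is at most $C\varepsilon$. Since $R(T,\nu)=\{\int G\,d\nu\}$, it satisfies $|E[G(X(T))]-z|\le C\varepsilon$.

Letting the components of $G$ exhaust a countable dense family of test functions gives convergence in law. Uniform integrability gives (4.16). Finally, every $\mathcal Y^{t,x}$ lies in the closed MV set of general strategies from $(0,x_0)$, and (2.2) implies $(0,x_0)\in\mathcal O$. ∎

## 5. Preservation of Pareto Points Using the Computed Embedded MV Set

We first record that (1.1) needs no bound on the mean and only a dense set of parameters. This is a minor extension of [15].

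**Lemma 5.1.** *For every nonempty $\mathcal X\subseteq[0,\infty)\times\mathbf R$, $\ \mathcal S(\mathcal X_Q^\dagger)=\mathcal S(\mathcal X)$.*

*Proof.* Let $(\mathcal V,\mathcal E)\in\bar{\mathcal X}$ and $\mu>0$. Let $(\mathcal V',\mathcal E')$ be the computed point for $\gamma=1/\mu+2\mathcal E+\epsilon$, where $|\epsilon|$ can be arbitrarily small. Its optimality gives

$$(\mathcal V'-\mathcal E'/\mu)-(\mathcal V-\mathcal E/\mu)\le\epsilon(\mathcal E'-\mathcal E)-(\mathcal E'-\mathcal E)^2\le\epsilon^2/4.$$

So the scalarized infima over the two sets agree. If $(\mathcal V,\mathcal E)$ attains this infimum, the left side is nonnegative. Then $|\mathcal E'-\mathcal E|\le|\epsilon|$, and $(\mathcal V',\mathcal E')\to(\mathcal V,\mathcal E)$ as $\epsilon\to0$. Hence the minimizers over the two closures agree. ∎

For a closed set $\mathcal X$, let $\mathcal V_{\min}(\mathcal E)$ be the least variance in $\mathcal X$ with mean $\mathcal E$. We call its graph the *minimum variance curve*.

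**Lemma 5.2.** *Let $\mathcal X$ be closed, and convex in moment coordinates. Its minimum variance curve lies in $\overline{\mathcal X_Q}$, and*

$$\overline{\mathcal X_Q}\subseteq\overline{\operatorname{arc}(\mathcal X_Q^\dagger)}\subseteq\mathcal X.$$

*Every Pareto point lies in $\mathcal X_Q$, except possibly one of maximal mean.*

*Proof.* The function $\varphi(\mathcal E)=\mathcal V_{\min}(\mathcal E)+\mathcal E^2$ is convex and lower semicontinuous. A point of the curve lies in $\mathcal X_{Q(\gamma)}$ exactly when $\gamma\in\partial\varphi(\mathcal E)$.

Subgradients exist except possibly at the ends of a nondegenerate domain. Points of the curve at these ends are limits of interior points. At a left end without a subgradient, the right derivative is $-\infty$, so the point is dominated. This proves the first and last assertions.

Each $\mathcal X_{Q(\gamma)}$ is a compact segment in moment coordinates, and hence an arc. Take sampled parameters $\gamma_j>\gamma$ converging to $\gamma$. Their computed points are bounded, and all their limit points lie in $\mathcal X_{Q(\gamma)}$. By monotonicity of $\partial\varphi$, their means are at least the largest mean on this arc. They therefore converge to its upper end.

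Parameters increasing to $\gamma$ give the lower end in the same way. Thus $\mathcal X_{Q(\gamma)}\subseteq\overline{\operatorname{arc}(\mathcal X_Q^\dagger)}$. The remaining inclusion follows from convexity. ∎

We can now state the main result.

**Theorem 5.3.** *Suppose Assumption 2.1 holds.*

*(a) For every choice of computed embedded sets,*

$$\mathcal P(\mathcal Y)=\mathcal P\Big(\bigcup_{(t,x)\in\mathcal O}\operatorname{arc}\big((\mathcal Y^{t,x})_Q^\dagger\big)\Big).\tag{5.1}$$

*Every point on these arcs is a limit of MV points of feedback strategies.*

*(b) If $\sigma(x_0,u)\ne0$ for some $u\in U$, then*

$$\mathcal P(\mathcal Y)=\mathcal P(\mathcal Y_Q)=\mathcal P\big(\operatorname{arc}(\mathcal Y_Q^\dagger)\big),\tag{5.2}$$

*and at most one Pareto point lies outside $\mathcal Y_Q$. The same holds for every class of general strategies that contains the feedback strategies.*

*Proof.* Let $\mathcal A$ be the closure of the union in (5.1). By Lemma 5.2 and (4.16), $\mathcal A\subseteq\bar{\mathcal Y}$.

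Let $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$. By (4.16), it is a limit of points $(\mathcal V_j,\mathcal E_j)\in\mathcal Y^{t_j,x_j}$. Lemma 5.2 gives $(\mathcal V_j',\mathcal E_j)\in\mathcal A$ with $0\le\mathcal V_j'\le\mathcal V_j$. A subsequence converges to a point $(\mathcal V',\mathcal E)\in\mathcal A$ with $\mathcal V'\le\mathcal V$.

Hence every Pareto point of $\bar{\mathcal Y}$ lies in $\mathcal A$, and a point of $\mathcal A$ that is dominated in $\bar{\mathcal Y}$ is also dominated in $\mathcal A$. This proves (a).

Under (2.2), Theorem 4.8 shows that all the classes in (b) have the same closed achievable set $\mathcal Y^{0,x_0}$. Apply Lemma 5.2 to this set, and repeat the domination argument with $\overline{\mathcal Y_Q}$ and with $\overline{\operatorname{arc}(\mathcal Y_Q^\dagger)}$ in place of $\mathcal A$. ∎

**Remark 5.1 (Significance of Theorem 5.3).** Identity (5.2) uses the same data as (1.1). Identity (5.1) needs no further HJB equations, since the equation for a given $\gamma$ covers all initial points. The proof of Theorem 4.8 also shows that $\mathcal Y^{t,x}$ is the closed MV set of feedback strategies started at $(t,x)\in\mathcal O$.

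**Remark 5.2 (Finitely Many Parameters).** Under (2.2), take embedded points for $\gamma_0<\gamma_1$, with means $\mathcal E_0<\mathcal E_1$. The variance on their arc exceeds $\mathcal V_{\min}$ by at most $(\gamma_1-\gamma_0)(\mathcal E_1-\mathcal E_0)/4$. This is the usual sandwich bound for a convex function [13]. Indeed, if the chord of $\varphi$ has slope $\gamma\in[\gamma_0,\gamma_1]$, the excess is bounded by both $(\gamma-\gamma_0)(\mathcal E-\mathcal E_0)$ and $(\gamma_1-\gamma)(\mathcal E_1-\mathcal E)$, and hence by their geometric mean.

## 6. Pareto Points Missed by Scalarization

Let $T=3$ and $U=[0,1]$. Take smooth functions $k_1,k_2,k_3\ge0$ supported in $[-1,1]$, $[1,2]$ and $[2,3]$ respectively, with $k_1(0)>0$ and $\int k_2=\int k_3^2=1$. Starting from zero, let

$$dN=\epsilon k_1(t)\,dW,\qquad dZ=k_2(t)u\,dt,\qquad dM=k_3(t)\,dW.$$

For $0<\kappa\le3/2$, put $\psi(z)=3z-\kappa z^2$ on $[0,1]$, and let

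$$B(T)=Z(T)+\sqrt{\psi(Z(T))}\,M(T).$$

Assumption 2.1 holds. The variable $M(T)$ is standard normal and independent of $Z(T)\in[0,1]$. Therefore

$$\mathcal E=E[Z(T)],\qquad\mathcal V+\mathcal E^2=3\mathcal E+(1-\kappa)E[Z(T)^2].$$

(a) *SOPs can miss almost everything.* Let $\epsilon=1$ and $\kappa=1/2$. By Jensen's inequality, $\mathcal V_{\min}=\psi$, which is strictly increasing and strictly concave. The whole curve is Pareto optimal and equals $\mathcal Y_Q$. Only its two ends are SOPs.

(b) *The arcs are needed.* Let $\epsilon=\kappa=1$. The Pareto set is again the curve $\mathcal V=\psi(\mathcal E)$. The embedded objective is $(3-\gamma)\mathcal E$, so $\mathcal Y_Q^\dagger$ has at most three points.

(c) *The onset set is needed.* Let $\epsilon=0$ and $\kappa=3/2$. Under feedback, $Z(T)$ is deterministic. So $\mathcal Y$ is the curve $\mathcal V=\psi(\mathcal E)$, all of which is Pareto optimal. The embedded objective is strictly concave along it, so $\mathcal Y_Q$ consists of the two ends. The interior of the arc joining them lies outside $\bar{\mathcal Y}$. Thus (5.2) fails, while (5.1) holds.

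## 7. Optimal Trade Execution: an Application

In the model of [15], shares are sold at rate $u\in[0,\bar u]$. The price $S$, cash $B$ and holding $A$ satisfy

$$dS=(\eta-\kappa_pu)S\,dt+\sigma_SS\,dW,\qquad dB=(rB+S\phi(u))\,dt,\qquad dA=-u\,dt,$$

where $\phi(u)=(1-\kappa_s)\,u\exp(-\kappa_tu^\beta)$ and $B(0)=0$. Unsold shares are discarded. Throughout this section,

$$S(0),\,A(0),\,\bar u,\,\sigma_S,\,\beta>0,\qquad\kappa_p,\kappa_t\ge0,\qquad0\le\kappa_s<1.\tag{7.1}$$

A *selling strategy* is a general strategy with $\int_0^Tu\,dt\le A(0)$. Here $\mathcal Y$ denotes the MV set of the Markov selling strategies admitted in [15].

We write $S=S^0Z$, where $S^0$ is the price without trading and $Z(t)=\exp(-\kappa_p\int_0^tu\,ds)$. Then

$$0\le B(T)=\int_0^Te^{r(T-t)}S^0Z\,\phi(u)\,dt\le C\int_0^TS^0\,dt.\tag{7.2}$$

**Lemma 7.1.** *The closed MV sets of all selling strategies, of those adapted to $W$, and of the Markov selling strategies coincide.*

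*Proof.* Fix $\delta>0$. Choose $\chi:\mathbf R\to[0,1]$, equal to zero on $(-\infty,0]$ and to one on $[\delta,\infty)$, such that $\chi$ and $\chi^\beta$ are $C^2$. Replace $u$ by $u\chi(A)$ in the dynamics. In the coordinates $(\log S,B,A)$, the modified problem satisfies Assumption 2.1 and (2.2). Its feedback strategies give Markov selling strategies adapted to $W$.

Stop an arbitrary selling strategy when $A$ first falls to $\delta$. The result is a general strategy of the modified problem. By Theorem 4.8, its MV point is a limit of feedback points. As $\delta\to0$, its terminal cash converges to the original one in $L^2$, by (7.2) and dominated convergence. ∎

Since $B(T)$ is nonlinear in the control, gaps in the frontier were anticipated in [15]. The next result rules them out for this model.

**Theorem 7.2.** *Suppose (7.1) holds. Each $\mathcal Y_{Q(\gamma)}$ is a single point $(\mathcal V_\gamma,\mathcal E_\gamma)$, and $\gamma\mapsto(\sqrt{\mathcal V_\gamma},\mathcal E_\gamma)$ is Lipschitz with constant $1/2$. The point is $(0,0)$ for $\gamma\le0$ and is an SOP for every $\gamma>0$. The Pareto set consists of $\mathcal Y_Q$ and at most one further point, of maximal mean.*

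*Proof.* By Lemma 7.1, we may use the selling strategies adapted to a fixed $W$. We first show that their set $\mathcal K$ of terminal cash values is convex.

Take two strategies $u^0,u^1$ and $s\in[0,1]$, and put

$$\tilde Z=(1-s)Z^0+sZ^1,\qquad\tilde u=\frac{(1-s)Z^0u^0+sZ^1u^1}{\tilde Z},$$

$$c=(1-s)Z^0\phi(u^0)+sZ^1\phi(u^1).$$

Then $\tilde Z'=-\kappa_p\tilde u\tilde Z$. Moreover $\int_0^T\tilde u\,dt\le A(0)$. For $\kappa_p>0$ this follows from $\tilde Z(T)\ge e^{-\kappa_pA(0)}$, and for $\kappa_p=0$ it is immediate.

Let $u_*$ maximize $\phi$ on $[0,\bar u]$. Since

$$\phi'(u)=(1-\kappa_s)e^{-\kappa_tu^\beta}(1-\kappa_t\beta u^\beta),$$

the function $\phi$ is concave and strictly increasing on $[0,u_*]$. Thus $\phi(\min(u,u_*))$ is a concave majorant of $\phi$. Jensen's inequality gives $c/\tilde Z\le\phi(\min(\tilde u,u_*))$.

Define $u_{(0)}=\tilde u$ and $u_{(j+1)}=\phi^{-1}(c/Z_{(j)})$. Here $Z_{(j)}$ corresponds to $u_{(j)}$, and the inverse takes values in $[0,u_*]$. We have $u_{(1)}\le u_{(0)}$. By induction, the $Z_{(j)}$ increase and the $u_{(j)}$ decrease.

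The limit $u\le\tilde u$ is a selling strategy with $Z\phi(u)=c$. By (7.2), its terminal cash is $(1-s)B^0(T)+sB^1(T)$. So $\mathcal K$ is convex.

Every minimizing sequence for the embedded problem therefore converges in $L^2$ to the projection of the constant $\gamma/2$ onto $\bar{\mathcal K}$. This gives uniqueness. Projections are nonexpansive, which gives the Lipschitz bound. For $\gamma\le0$ the projection is zero.

Convexity of $\mathcal K$ and of the variance makes $\mathcal V_{\min}$ convex, and $\mathcal V_{\min}(0)=0$. The upper bound in (7.2) has essential infimum zero, so $\bar{\mathcal K}$ contains no positive constant. Hence $\mathcal V_{\min}(\mathcal E)>0$ for $\mathcal E>0$, and $\mathcal V_{\min}$ is strictly increasing. The Pareto set is thus the whole minimum variance curve. Lemmas 7.1 and 5.2 give the last assertion.

Finally, let $\gamma>0$. A small multiple of a nonzero element of $\mathcal K$ makes $E[B^2]-\gamma E[B]$ negative, so $\mathcal E_\gamma>0$. The number $\gamma-2\mathcal E_\gamma$ is a subgradient of $\mathcal V_{\min}$ at $\mathcal E_\gamma$, and is therefore positive. Thus $(\mathcal V_\gamma,\mathcal E_\gamma)$ is an SOP, with $\mu=1/(\gamma-2\mathcal E_\gamma)$. ∎

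## 8. Conclusion

The embedding technique was designed to find SOPs. Under Assumption 2.1, it determines the entire Pareto set of a controlled diffusion, even when strategies are restricted to non-randomized Markov feedback. If noise is available at the initial state, only the post-processing changes: the computed points are joined by arcs, and dominated points are deleted from the closure. In general, the same operation is carried out over the onset set.

The results assume exact solutions of the embedded problems and do not cover jumps or unbounded control sets. The proof gives no bound on the Lipschitz constants of the approximating feedbacks. We leave these questions open.
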